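\documentclass[leqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bn}{\bm{n}}
\newcommand{\Sh}{\mathcal{S}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\HK}{\mathsf{HK}}
\newcommand{\DD}{\mathsf{D}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Dist}{Dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\title[The distance behind the $H^1$ shape gradient flow]{The distance behind the $H^1$ shape gradient flow is the Hellinger--Kantorovich distance}
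\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad The $H^1$ shape gradient flow measures a velocity by its $H^1$ norm in the moving domain. We compute the geodesic distance of this metric. Between isotopic, bounded, connected, smooth domains in $\R^d$, $d\ge2$, it equals a Hellinger--Kantorovich distance of the characteristic functions. For $W^{1,p}$ metrics with $1<p\le d$, it equals an unbalanced transport distance with density at most one, and this identity fails for every $p>d$. For the $H^1$ metric it follows that no smooth path of positive length is a shortest path, and that no smooth nonstationary solution of the flow is a curve of maximal slope. In the plane we also study the distance generated by cut finite element velocities, in continuous time and with a penalized endpoint. It converges to the same limit. For distinct domains at Hausdorff distance less than $\pi/\sqrt2$, its error is at least $c|\ln h|^{-1/2}$ for every polynomial degree.

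\medskip
\noindent{\bf Keywords:}\quad Shape optimization, shape gradient flow, geodesic distance, unbalanced optimal transport, unfitted finite element method

\section{Introduction}

A descent method for a shape functional
\[
J(\Omega)=\int_\Omega j(x,u,\nabla u)\dd x,
\]
where $u$ solves a partial differential equation in $\Omega$, needs a norm in order to turn the shape derivative into a velocity. Usual choices are the $H^1(\Omega)$ norm \cite{ADJ}, elastic energies \cite{SSW} and the $W^{1,\infty}$ norm \cite{DHH}. The first leads to the $H^1$ shape gradient flow. Gong, Li and Rao \cite{GLR} approximated this flow by evolving finite elements. Gong, Ma and Zhang \cite{GMZ} used cut finite elements of degree $k\ge2$ and obtained an error bound of order $\tau+h^k$ for smooth solutions.

A norm on velocities also gives each path of domains a length, and so defines a distance. We ask what this distance is for the metric of \cite{GLR,GMZ}. It determines which shapes are close to each other, whether the flow really descends as steeply as possible, and whether the flow can be discretized by minimizing movements.

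Geodesic distances in infinite dimensions can differ greatly from the metric that defines them. Michor and Mumford \cite{MM} showed that $L^2$ metrics give zero distance on spaces of submanifolds and of diffeomorphisms, and that a divergence term restores positivity for diffeomorphisms. Fractional orders are treated in \cite{BBHM,JM}. First order metrics that act inside the shape were proposed by Fuchs et al.\ \cite{FJSY}, and by Wirth et al.\ \cite{WBRS}, who add a perimeter term that suppresses cracks.

The closest earlier result is due to Liu, Pego and Slep\v{c}ev \cite{LPS}. They consider the kinetic energy of incompressible motions of measurable sets, which may split into countably many droplets, and prove that the resulting distance is the Wasserstein distance. They suggest that a term enforcing more regularity of the velocity might restore shortest paths.

In our problem the full velocity gradient is charged, the volume may change, and the domain must remain smooth and keep its topology. Nevertheless we prove that, for isotopic bounded connected smooth domains in $\R^d$, $d\ge 2$, the $H^1$ distance is
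\begin{equation}\label{eq:intro}
\Dist(\Omega_0,\Omega_1)^2=\min\Big\{\int_0^1\!\!\int_{\R^d}\rho\Big(|\bv|^2+\frac{g^2}{d}\Big)\dd x\dd t:\
\partial_t\rho+\dv(\rho\bv)=\rho g,\ \ \rho_i=\chi_{\Omega_i}\Big\}.
\end{equation}
The right-hand side is the squared Hellinger--Kantorovich, or Wasserstein--Fisher--Rao, distance of \cite{CPSV,KMV,LMS1}. It is the value of a convex problem. To our knowledge the identity \eqref{eq:intro} is new. We extend it, with the constraint $\rho\le1$, to $W^{1,p}$ metrics with $1<p\le d$, and we show that the threshold $p=d$ is sharp.

The inequality ``$\ge$'' is elementary. It reflects the known link between this transport distance and the $H(\dv)$ metric \cite{GV}. For the converse we break the domain into small grains that only translate and dilate. The grains must not collide, and they remain tied together by thin remnants of the domain, which become entangled. The main difficulty is to arrive exactly at $\Omega_1$ at a cost that does not depend on this entanglement. We use the fact that an isotropic contraction looks the same, to first order, in all coordinate systems.

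Some ingredients are borrowed. The use of grains follows the droplets of \cite{LPS}. Moving points cheaply by functions of small capacity is a device of \cite{BBHM,JM}, radial holes are familiar from cavitation \cite{Ball}, and permutations of small cubes were used by Shnirelman \cite{Shn}.

Throughout, $C$ denotes a positive constant whose dependence is indicated where it matters. We write $|E|$ for Lebesgue measure, $\triangle$ for symmetric difference and $d_H$ for Hausdorff distance. Vector fields are in boldface, and $|\A|$ is the Frobenius norm of a matrix $\A$. In the arguments of a distance, a set is identified with its characteristic function. Narrow convergence means convergence against bounded continuous functions.

Section 2 introduces the flow and the shape distance, and Section 3 the transport problem. The main theorem is stated and proved in Section 4. Section 5 applies it to the flow and to its unfitted discretization. Section 6 contains concluding remarks.

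\section{Shape gradient flow and the shape distance}

Let $d\ge2$. A \emph{motion} is a field $\bw\in C_c^\infty([0,T]\times\R^d)^d$, for some $T>0$. Its flow $\phi_t$ solves $\partial_t\phi_t=\bw(t)\circ\phi_t$ with $\phi_0=\mathrm{id}$, and we say that $\bw$ \emph{carries} $E$ to $\phi_T(E)$. Fix a nonempty bounded connected open set with smooth boundary, of any topology. Let $\Sh$ be the class of all domains to which it can be carried. Its elements are called \emph{shapes}.

In \cite{GMZ} the state solves
\begin{equation}\label{eq:state}
-\Delta u+u=f\quad\text{in }\Omega,\qquad \partial_{\bn}u=0\quad\text{on }\partial\Omega,
\end{equation}
and $j=\frac12|\nabla u|^2$ or $j=\frac12|u-u_d|^2$. The $H^1$ shape gradient flow moves $\Omega(t)=\phi_t(\Omega_0)$ with the velocity defined by
\[
(\bw(t),\bv)_{H^1(\Omega(t))}=-\mathrm{d}J(\Omega(t);\bv)\qquad\forall\,\bv\in H^1(\Omega(t))^d,
\]
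where $\mathrm dJ$ is the shape derivative. We call a solution smooth if its velocity is the restriction of a motion. It then satisfies
\begin{equation}\label{eq:energy}
\frac{\mathrm d}{\mathrm dt}J(\Omega(t))=-\|\bw(t)\|_{H^1(\Omega(t))}^2 .
\end{equation}

We consider a larger family of metrics. Let $1<p<\infty$, and let $N$ be a seminorm on $d\times d$ matrices such that
\begin{equation}\label{eq:kappa}
\kappa:=\min\{N(\A)^p:\ \tr\A=1\}>0 .
\end{equation}
Let $\A_*$ be a minimizer. For a bounded measurable set $E$ and a motion $\bw$, put
\[
L(\bw;E)=\int_0^T\Big(\int_{\phi_t(E)}|\bw|^p+N(\nabla\bw)^p\dd x\Big)^{1/p}\dd t .
\]
The \emph{shape distance} between $\Omega_0,\Omega_1\in\Sh$ is
\[
\Dist(\Omega_0,\Omega_1)=\inf\{L(\bw;\Omega_0):\ \bw\text{ carries }\Omega_0\text{ to }\Omega_1\}.
\]
The choice $N(\A)=|\A|$ is the \emph{$W^{1,p}$ metric}, and we denote its length by $L^*$. For $p=2$ it is the \emph{$H^1$ metric}, with $\kappa=1/d$ and $\A_*=\I/d$. Elastic energies are other admissible choices of $N^2$.

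Length is invariant under changes of the time variable. Motions can therefore be reversed and concatenated, so $\Dist$ is symmetric and satisfies the triangle inequality. For a fixed motion the integrand and the Jacobian of the flow are bounded. Hence
\begin{equation}\label{eq:cont}
|L(\bw;E)-L(\bw;F)|\le C(\bw)\,|E\triangle F|^{1/p}.
\end{equation}
If $\Phi$ is a compactly supported diffeomorphism, the motion $\Phi_*\bw=(\nabla\Phi\,\bw)\circ\Phi^{-1}$ has the flow $\Phi\circ\phi_t\circ\Phi^{-1}$, and
\begin{equation}\label{eq:push}
\nabla(\Phi_*\bw)\circ\Phi=\nabla\Phi\,\nabla\bw\,(\nabla\Phi)^{-1}+\big((\bw\cdot\nabla)\nabla\Phi\big)(\nabla\Phi)^{-1}.
\end{equation}
In particular,
\begin{equation}\label{eq:pushL}
L(\Phi_*\bw;\Phi(E))\le C(\Phi)\,L^*(\bw;E).
\end{equation}

\section{The unbalanced transport problem}

\subsection{Transport with bounded density}
Let $\K=\{\rho\in L^1(\R^d):0\le\rho\le1\}$, and let $\K_c$ consist of its elements with bounded support. For $\rho_0,\rho_1\in\K$ define
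\begin{equation}\label{eq:D}
\DD(\rho_0,\rho_1)^p=\inf\int_0^1\!\!\int_{\R^d}\rho\,\big(|\bv|^p+\kappa|g|^p\big)\dd x\dd t .
\end{equation}
The infimum runs over narrowly continuous curves $t\mapsto\rho_t\in\K$ from $\rho_0$ to $\rho_1$ and Borel fields $\bv,g$ such that, in the sense of distributions,
\begin{equation}\label{eq:CE}
\partial_t\rho+\dv(\rho\bv)=\rho g .
\end{equation}
The integral in \eqref{eq:D} is called the action.

\begin{Lemma}\label{lem:lower}
Let $E,F$ be bounded measurable sets, and let $\bw\in C([0,T];W^{1,\infty}(\R^d)^d)$ have the flow $\phi_t$. Then
\begin{align}
\DD(E,\phi_T(E))&\le\int_0^T\Big(\int_{\phi_t(E)}|\bw|^p+\kappa|\dv\bw|^p\dd x\Big)^{1/p}\dd t\le L(\bw;E),\label{eq:lower}\\
\DD(E,F)&\le p\,\kappa^{1/p}|E\triangle F|^{1/p}.\label{eq:growth}
\end{align}
\end{Lemma}

\begin{proof}
For Lipschitz functions $\xi$ and a.e.\ $t$ we have the transport formula
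\begin{equation}\label{eq:Reynolds}
\frac{\mathrm d}{\mathrm dt}\int_{\phi_t(E)}\xi\dd x=\int_{\phi_t(E)}\dv(\xi\bw)\dd x .
\end{equation}
Thus $(\chi_{\phi_t(E)},\bw,\dv\bw)$ solves \eqref{eq:CE}. Let $m(t)$ be the time integrand in the middle of \eqref{eq:lower}. In the time variable $\int_0^t(m+\eps)/\int_0^T(m+\eps)$, the action is at most $(\int_0^T(m+\eps))^p$. Letting $\eps\to0$ gives the first inequality. The second follows from $N(\A)^p\ge\kappa|\tr\A|^p$.

For \eqref{eq:growth}, take $\bv=0$ and $\rho_t=\chi_{E\cap F}+(1-t)^p\chi_{E\setminus F}+t^p\chi_{F\setminus E}$.
\end{proof}

\subsection{The Hellinger--Kantorovich distance}
Let $p=2$. Allowing all finite nonnegative measures $\rho_t$ in \eqref{eq:D} defines the Hellinger--Kantorovich distance $\HK$. We use three results of Liero, Mielke and Savar\'e, rescaled from their normalization $\kappa=1/4$.

\begin{enumerate}
\item[(H1)] $\HK$ is a complete distance on the finite nonnegative measures and induces narrow convergence. The infimum is attained, and minimizers are constant speed geodesics \cite[Sections 7--8]{LMS1}.
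\item[(H2)] Let $c(x,y)=\cos^2\big(\min\{|x-y|/(2\sqrt\kappa),\pi/2\}\big)$. Then
\[
\HK(\mu_0,\mu_1)^2=4\kappa\,\sup\Big\{\int(1-a)\dd\mu_0+\int(1-b)\dd\mu_1\Big\},
\]
where $a,b\ge0$ are bounded and continuous, and $a(x)b(y)\ge c(x,y)$ on $\operatorname{supp}\mu_0\times\operatorname{supp}\mu_1$ \cite[Sections 6--7]{LMS1}.
\item[(H3)] If the endpoints have densities $\rho_0,\rho_1\in L^1\cap L^\infty$, the geodesic is unique and has densities satisfying $\|\rho_t\|_{L^\infty}\le(1-t)\|\rho_0\|_{L^\infty}+t\|\rho_1\|_{L^\infty}$ \cite{LMS2}.
\end{enumerate}
By (H1) and (H3) the constraint $\rho\le1$ costs nothing:
\begin{equation}\label{eq:DHK}
\DD=\HK\quad\text{on }\K\times\K\quad\text{if }p=2 .
\end{equation}

\section{Analysis of the shape distance}

\begin{Theorem}\label{thm:main}
Let $d\ge2$, assume \eqref{eq:kappa}, and let $\Omega_0,\Omega_1\in\Sh$.
\begin{enumerate}
\item[(i)] If $1<p\le d$, then $\Dist(\Omega_0,\Omega_1)=\DD(\Omega_0,\Omega_1)$.
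\item[(ii)] If $p=2$, then $\Dist(\Omega_0,\Omega_1)=\HK(\Omega_0,\Omega_1)$, and the completion of $(\Sh,\Dist)$ is $(\K,\HK)$.
\item[(iii)] If $p>d$ and $N$ is a norm, then
\[
\min\{1,d_H(\R^d\setminus\Omega_0,\R^d\setminus\Omega_1)\}^{1+d/p}\le C(d,p,N)\Dist(\Omega_0,\Omega_1).
\]
Moreover, there are $\Omega^n\in\Sh$ with $\DD(\Omega_0,\Omega^n)\to0$ and $\inf_n\Dist(\Omega_0,\Omega^n)>0$.
\end{enumerate}
\end{Theorem}

\begin{Remark}
The metric enters {\rm(i)} and {\rm(ii)} only through $p$ and $\kappa$, so resistance to shear has no effect on the distance. The completion does not depend on the topology of the shapes. For the planar $H^1$ metric, {\rm(H2)} gives $\Dist^2=2(|\Omega_0|+|\Omega_1|)$ whenever the gap between the shapes is at least $\pi/\sqrt2$. Parts {\rm(i)} and {\rm(iii)} do not use {\rm(H1)--(H3)}.
\end{Remark}

By Lemma \ref{lem:lower}, part (i) requires only the bound $\Dist\le\DD$. We first prove that $\Dist$ is stable under changes of small measure, and then under weak convergence. This extends $\Dist$ to densities, where we compare it with the action of smooth solutions of \eqref{eq:CE}. We assume $1<p\le d$ in Subsections 4.1--4.4.

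\subsection{Removal of material}

\begin{Lemma}\label{lem:needle}
Let $\Omega\in\Sh$, let $x_1,\dots,x_n$ be distinct points, and let $\delta>0$. There is a motion $\bw$ with $L^*(\bw;\Omega)\le\delta$ that carries $\Omega$ to a shape $\Omega'$ with $|\Omega'\triangle\Omega|\le\delta$ and $x_i\notin\overline{\Omega'}$ for all $i$.
\end{Lemma}

\begin{proof}
Choose $\bm b$ with $x_i+\bm b\notin\overline\Omega$ for all $i$. Let $0<\sigma<\min_{i\ne j}|x_i-x_j|$, and let $\zeta\in C_c^\infty(B(0,\sigma))$ satisfy $\zeta(0)=1$. Put
\[
\bw(t,x)=-\bm b\sum_i\zeta\big(x-x_i-(1-t)\bm b\big),\qquad0\le t\le1 .
\]
The curves $x_i+(1-t)\bm b$ are trajectories, so $x_i\notin\phi_1(\overline\Omega)$. The flow is the identity outside the $\sigma$-neighbourhood of $n$ segments. Fix $\sigma$ so that this set has measure at most $\delta$. Since $p\le d$, points have zero $p$-capacity. We can therefore take $\|\zeta\|_{W^{1,p}}$, and with it $L^*(\bw;\Omega)$, as small as we wish.
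\end{proof}

Only the bound on the length used $p\le d$. We now inflate the holes that have been made.

\begin{Lemma}\label{lem:empty}
Let $\Omega\in\Sh$, let $O$ be bounded and open, and let $\delta>0$. There is a motion $\bw$ with
\[
|\phi_T(\Omega)\triangle(\Omega\setminus O)|\le\delta,\qquad L^*(\bw;\Omega)\le C_1|O|^{1/p}+\delta,
\]
where $C_1$ depends only on $d$ and $p$.
\end{Lemma}

\begin{proof}
By Vitali's theorem, finitely many disjoint closed balls $\overline B(x_i,r_i)\subset O$ with $r_i\le1$ cover $O$ up to measure $\delta/3$. Apply Lemma \ref{lem:needle} to their centres, with $\delta/3$ in place of $\delta$. For some $a\in(0,\frac12)$, the resulting shape $\Omega'$ misses all the balls $B(x_i,ar_i)$.

Choose $\theta\in(0,\frac12)$ with $d\theta|O|\le\delta/3$. Choose $\beta\in C_c^\infty(0,1)$ with $0\le\beta\le1$, with $\beta(r)=1-r$ on $[a,1-\theta]$, and with $|\beta'|\le2$ on $[a,1)$. Move $\Omega'$ by the field
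\[
\bz(x)=\sum_ir_i\,\beta\Big(\frac{|x-x_i|}{r_i}\Big)\frac{x-x_i}{|x-x_i|}
\]
until the time $T$ at which $(1-a)e^{-T}=\theta$. At time $t\le T$, the part of the domain in the $i$th ball lies in the shell
\[
r:=|x-x_i|/r_i\ \ge\ 1-(1-a)e^{-t}\ \ge\ \max\{a,1-e^{-t}\}.
\]
There $|\bz|+|\nabla\bz|\le C(d)/r$. Since $r^{d-1-p}\le r^{-1}$, we obtain
\[
L^*(\bz;\Omega')\le C|O|^{1/p}\int_0^\infty|\ln(1-e^{-t})|^{1/p}\dd t=C_1|O|^{1/p}.
\]
At time $T$ the domain meets the balls in measure at most $d\theta|O|$, and outside the balls it agrees with $\Omega'$. Concatenating the two motions proves the lemma.
\end{proof}

Every bounded measurable set $E$ is consequently a limit in measure of shapes. Indeed, approximate $E$ by a compact set $K$, dilate a shape until it contains $K$, and remove its part outside $K$.

\subsection{Construction of the auxiliary isotopy}
We call a finite union of disjoint closed balls a \emph{packing}. The next lemma is the only step of the proof of Theorem \ref{thm:main} that uses connectedness.

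\begin{Lemma}\label{lem:iso}
Let $\Omega_0,\Omega_1\in\Sh$, and let $P\subset\Omega_0\cap\Omega_1$ be a packing. There is a motion that carries $\Omega_0$ to $\Omega_1$ and vanishes in a neighbourhood of $P$.
\end{Lemma}

\begin{proof}
Let $\Omega\supset P$ be open and connected, and let $U\subset\Omega$ be open and nonempty. Then some diffeomorphism with compact support in $\Omega$ maps $P$ into $U$. Indeed, since $d\ge2$, such diffeomorphisms act transitively on $n$-tuples of distinct points \cite{MV}. Take one that maps the centres of the balls into $U$, and precede it by radial contractions of the balls.

Fix a ball $B(x_0,2r)\subset\Omega_1$. Choose $G$, supported in $\Omega_1$, with $G(P)\subset B(x_0,r)$. Put $V=G^{-1}(B(x_0,r))$, so that $P\subset V\subset\Omega_1$. Let $\Psi$ be a compactly supported diffeomorphism with $\Psi(\Omega_0)=\Omega_1$. By the first paragraph, applied in $\Omega_0$ with $U=\Psi^{-1}(V)$, we may assume that $\Psi(P)\subset V$.

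Choose $R$ so that $G$ and $\Psi$ are the identity outside $B(x_0,R)$. Let $S_t$, $0\le t\le1$, be a compactly supported radial isotopy with $S_0=\mathrm{id}$ that fixes $B(x_0,r)$ pointwise and satisfies $S_1(B(x_0,2r))\supset B(x_0,R)$. Then $H_t=G^{-1}S_tG$ fixes $V$ pointwise, and
\[
\Omega_2:=H_1(\Omega_1)\supset G^{-1}(B(x_0,R))=B(x_0,R).
\]
Hence $\Psi^{-1}(\Omega_2)=\Omega_2$. The isotopy $\Psi^{-1}H_t\Psi$ thus carries $\Omega_0$ to $\Omega_2$, and it fixes $\Psi^{-1}(V)\supset P$ pointwise. Follow it by the reverse of $H_t$.
\end{proof}

\subsection{Stability estimate}
Lemma \ref{lem:iso} gives no control on the distortion of the isotopy. The next estimate does not need any.

\begin{Lemma}\label{lem:L1}
With $C_0=2pN(\I)/d$, all $\Omega_0,\Omega_1\in\Sh$ satisfy
\[
\Dist(\Omega_0,\Omega_1)\le C_0|\Omega_0\triangle\Omega_1|^{1/p}.
\]
\end{Lemma}

\begin{proof}
Fix a packing $P\subset\Omega_0\cap\Omega_1$. Let $\bv$ be the motion of Lemma \ref{lem:iso}, and let $\Phi$ be its final flow map. Put $O=\Omega_0\setminus P$, so that $\Phi(O)=\Omega_1\setminus P$. In this proof $C$ may depend on $\bv$ and $\Omega_0$, but not on the parameters $\eps,T,n$ introduced next.

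For $\eps\in(0,1)$, choose a packing $Q\subset O$ by balls $Q_i$ with centres $y_i$ and radii at most $\eps$, such that $|O\setminus Q|\le\eps$. Let $\bz\in C_c^\infty(O)^d$ equal $y_i-x$ near $Q_i$. Its flow $\psi_t$, $0\le t\le T$, fixes $P$ and contracts each $Q_i$ by the factor $e^{-t}$.

Put $E=P\cup Q$. Lemma \ref{lem:empty}, applied to $O\setminus Q$, gives motions $\bw^n$ that carry $\Omega_0$ to shapes $\Omega^n$ with
\[
|\Omega^n\triangle E|\to0,\qquad\limsup_nL^*(\bw^n;\Omega_0)\le C_1\eps^{1/p}.
\]
We join $\Omega_0$ to $\Omega_1=\Phi(\Omega_0)$ by the chain
\[
\Omega_0\xrightarrow{\ \bw^n\ }\Omega^n\xrightarrow{\ \bz\ }\psi_T(\Omega^n)\xrightarrow{\ \bv\ }\Phi(\psi_T(\Omega^n))
\xleftarrow{\ \Phi_*\bz\ }\Phi(\Omega^n)\xleftarrow{\ \Phi_*\bw^n\ }\Omega_1 .
\]
The three middle motions do not depend on $n$. Letting $n\to\infty$ and using \eqref{eq:cont} and \eqref{eq:pushL}, we find
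\begin{equation}\label{eq:chain}
\Dist(\Omega_0,\Omega_1)\le C\eps^{1/p}+L(\bz;E)+L(\bv;\psi_T(E))+L(\Phi_*\bz;\Phi(E)).
\end{equation}
The set $P$ contributes to none of these lengths, since the three fields vanish near it. In particular,
\[
L(\bv;\psi_T(E))\le C|\psi_T(Q)|^{1/p}\le Ce^{-dT/p}.
\]

On $Q$ we have $|\bz|\le\eps$ and $\nabla\bz=-\I$. This matrix commutes with $\nabla\Phi$, so \eqref{eq:push} gives
\[
|\Phi_*\bz|+|\nabla(\Phi_*\bz)+\I|\le C\eps\quad\text{on }\Phi(Q).
\]
On each $Q_i$ the Jacobian of $\Phi$ varies by a factor at most $1+C\eps$. Hence $|\Phi(\psi_t(Q))|\le(1+C\eps)e^{-dt}|\Phi(Q)|$, and integration in time yields
\[
L(\Phi_*\bz;\Phi(E))\le\frac pdN(\I)\,|\Omega_1\setminus P|^{1/p}+C\eps .
\]
The same computation with the identity in place of $\Phi$ bounds $L(\bz;E)$. Letting $T\to\infty$ and then $\eps\to0$ in \eqref{eq:chain}, we arrive at
\[
\Dist(\Omega_0,\Omega_1)\le\frac pdN(\I)\big(|\Omega_0\setminus P|^{1/p}+|\Omega_1\setminus P|^{1/p}\big).
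\]
This bound no longer involves $\bv$. Finally let $P$ fill $\Omega_0\cap\Omega_1$ in measure.
\end{proof}

By Lemma \ref{lem:L1} and the density of shapes, $\Dist$ extends by continuity to a pseudodistance on bounded measurable sets. In view of \eqref{eq:cont}, the extension satisfies
\begin{equation}\label{eq:ext}
\Dist(E,F)\le C_0|E\triangle F|^{1/p},\qquad \Dist(E,\phi_T(E))\le L(\bw;E).
\end{equation}
We shall apply the second bound to finitely many closed parallelepipeds that move by smooth affine isotopies and stay pairwise disjoint. Their tracks in space-time are disjoint compact sets, so cut-off functions glue their affine velocities into one motion.

Let a cube $D$ be partitioned into cubic cells $K$ of side $h$. For densities supported in $D$, put
\[
e_h(\rho,\tilde\rho)=\sum_K\Big|\int_K(\rho-\tilde\rho)\dd x\Big| .
\]
For sets, this is the geometric error reported in the experiments of \cite{GMZ}.

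\begin{Lemma}\label{lem:weak}
All measurable sets $E,F\subset D$ satisfy
\begin{equation}\label{eq:weak}
\Dist(E,F)\le2C_0\,e_h(E,F)^{1/p}+(2d-1)\,h\,|D|^{1/p}.
\end{equation}
\end{Lemma}

\begin{proof}
Both sides are continuous in measure. We may thus assume that $E$ and $F$ are unions of subcubes of a refined grid of side $h/n$. In each cell, delete the surplus subcubes from the set that has more. By \eqref{eq:ext} this costs at most the first term of \eqref{eq:weak}. In each cell, some permutation of the subcubes now maps $E$ to $F$.

Every permutation of $\{1,\dots,n\}^d$ is a product of $2d-1$ permutations that preserve each row parallel to the axes $1,2,\dots,d,\dots,2,1$, respectively. We recall the argument from routing theory \cite{BA}. A permutation $(i,y)\mapsto(i',y')$ of $\{1,\dots,n\}\times Y$ defines an $n$-regular bipartite multigraph with edges $y\to y'$. By K\"onig's theorem it has a proper edge colouring with colours $l\in\{1,\dots,n\}$. This gives the factorization
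\[
(i,y)\mapsto(l,y)\mapsto(l,y')\mapsto(i',y'),
\]
and we apply induction to the middle factor.

Consider one factor, in all cells at once. The sets before and after it have equally many subcubes in each row. Match these subcubes in increasing order, and slide each to its partner at constant speed in unit time. Their interiors stay disjoint, their speeds are at most $h$, and their velocity gradients vanish. After shrinking them about their centres by a factor $\lambda<1$, we obtain a motion of length at most $h|D|^{1/p}$. Let $\lambda\to1$, using \eqref{eq:ext}, and sum over the factors.
\end{proof}

Write $\rho^n\rightharpoonup\rho$ if $\rho^n\in\K_c$ have supports in a common cube and converge weakly-$*$ in $L^\infty$. For each $\rho\in\K_c$ there are sets $E^n\rightharpoonup\rho$: in each cell $K$ of a fine grid, take a cube of volume $\int_K\rho$. By \eqref{eq:weak}, any such sequence is Cauchy for $\Dist$, and any two are equivalent. We may therefore define
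\[
\Dist(\rho,\tilde\rho)=\lim_n\Dist(E^n,\tilde E^n),\qquad E^n\rightharpoonup\rho,\quad\tilde E^n\rightharpoonup\tilde\rho .
\]
This pseudodistance on $\K_c$ agrees with the previous one on sets and still satisfies \eqref{eq:weak}. Consequently,
\begin{equation}\label{eq:weakcont}
\rho^n\rightharpoonup\rho\quad\Longrightarrow\quad\Dist(\rho^n,\rho)\to0 .
\end{equation}

\subsection{Consistency estimate}

\begin{Lemma}\label{lem:smooth}
Let $\rho,\bv,g$ be smooth and compactly supported on $[t_0,t_1]\times\R^d$. Assume that they solve \eqref{eq:CE} and that $0\le\rho\le1-\eps$ for some $\eps\in(0,1)$. Then
\[
\Dist(\rho_{t_0},\rho_{t_1})\le\int_{t_0}^{t_1}\Big(\int_{\R^d}\rho\,\big(|\bv|^p+\kappa|g|^p\big)\dd x\Big)^{1/p}\dd t .
\]
\end{Lemma}

\begin{proof}
By the triangle inequality it suffices to treat intervals of length at most $\tau$, where $\tau>0$ will depend only on $\eps$, $\A_*$, $d$, $\|\nabla\bv\|_{L^\infty}$ and $\|g\|_{L^\infty}$. Let $X_t$ be the flow of $\bv$ starting at time $t_0$, and put $\gamma_t(x)=\int_{t_0}^tg(s,X_s(x))\dd s$. The method of characteristics gives, for continuous $\varphi$,
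\begin{equation}\label{eq:char}
\int\varphi\,\rho_t\dd x=\int\varphi(X_t(x))\,e^{\gamma_t(x)}\rho_{t_0}(x)\dd x .
\end{equation}

To each $x\in h\mathbb Z^d$ with $\rho_{t_0}(x)>0$ we attach the grain
\[
G_x(t)=X_t(x)+h\,\rho_{t_0}(x)^{1/d}\exp\big(\gamma_t(x)\A_*\big)\big[-\tfrac12,\tfrac12\big]^d .
\]
In the maximum norm, distinct centres are at least $he^{-C\tau}$ apart, and each grain lies within $\frac h2(1-\eps)^{1/d}e^{C\tau}$ of its centre. Choose $\tau$ with $e^{2C\tau}(1-\eps)^{1/d}<1$. Then the grains are disjoint for every $h$.

Since $\tr\A_*=1$, we have $|G_x(t)|=h^de^{\gamma_t(x)}\rho_{t_0}(x)$. Integrals over the union $E_h(t)$ of the grains are thus, up to a vanishing error, Riemann sums for \eqref{eq:char}. Hence $E_h(t)\rightharpoonup\rho_t$ as $h\to0$. The velocity on $G_x(t)$ is
\[
\bw(t,y)=\bv(t,X_t(x))+g(t,X_t(x))\,\A_*\,(y-X_t(x)).
\]
It satisfies $|\bw|^p+N(\nabla\bw)^p=(|\bv|^p+\kappa|g|^p)(t,X_t(x))+O(h)$. Therefore, uniformly in $t$,
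\[
\int_{E_h(t)}|\bw|^p+N(\nabla\bw)^p\dd y\ \longrightarrow\ \int\rho_t\big(|\bv|^p+\kappa|g|^p\big)\dd y .
\]
The claim follows from \eqref{eq:ext} and \eqref{eq:weakcont}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\leavevmode

\smallskip\noindent\textbf{Part (i).}
Let $(\rho,\bv,g)$ be admissible for $\DD(\Omega_0,\Omega_1)$, with finite action $\mathcal A$. We must show that $\Dist(\Omega_0,\Omega_1)\le\mathcal A^{1/p}$.

Let $\zeta$ be a smooth cut-off function with $0\le\zeta\le1$, with $\zeta=1$ on $\Omega_0\cup\Omega_1$, and with $|\nabla\zeta|\le\delta$. The triple
\[
\big(\zeta^p\rho,\ \bv,\ g+p\,\bv\cdot\nabla\zeta/\zeta\big)
\]
is admissible and has the same endpoints. Its action is
\[
\iint\rho\,\big(\zeta^p|\bv|^p+\kappa|\zeta g+p\,\bv\cdot\nabla\zeta|^p\big)\le(1+C\delta)^p\mathcal A .
\]
We may therefore assume that all $\rho_t$ are supported in one ball $B(0,R)$.

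Extend the triple to $t\in\R$, with $\rho$ constant in time and $\bv=0$, $g=0$ on either side of $[0,1]$. By narrow continuity, \eqref{eq:CE} still holds. Let $\eta_\eps$ be a space-time mollifier of radius $\eps<\frac12$. Let $\omega\in C_c^\infty(\R^d)$ satisfy $0\le\omega\le1$, with $\omega=1$ on $B(0,R+1)$. Put
\[
\rho^\eps=(1-2\eps)\,\rho*\eta_\eps+\eps\omega,\qquad
(\bv^\eps,g^\eps)=(1-2\eps)\frac{(\rho\bv,\rho g)*\eta_\eps}{\rho^\eps},
\]
where the quotient is zero outside $B(0,R+1)$. This triple satisfies the hypotheses of Lemma \ref{lem:smooth} on $[-\eps,1+\eps]$.

The function $(\rho,\bm m,s)\mapsto(|\bm m|^p+\kappa|s|^p)/\rho^{p-1}$ is convex, homogeneous of degree one, and nonincreasing in $\rho$. By Jensen's inequality, the new action is at most $\mathcal A$. Lemma \ref{lem:smooth} and H\"older's inequality give
\[
\Dist(\rho^\eps_{-\eps},\rho^\eps_{1+\eps})\le(1+2\eps)^{1-1/p}\mathcal A^{1/p}.
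\]
As $\eps\to0$, the two endpoints converge in $L^1$ to $\chi_{\Omega_0}$ and $\chi_{\Omega_1}$, with supports in a fixed cube. We conclude by \eqref{eq:weakcont}.

\smallskip\noindent\textbf{Part (ii).}
The identity follows from (i) and \eqref{eq:DHK}. The set $\K$ is narrowly closed, hence complete by (H1). We have seen that shapes approximate bounded sets in measure and that bounded sets approximate elements of $\K_c$ weakly. Thus $\Sh$ is dense in $(\K,\HK)$.

\smallskip\noindent\textbf{Part (iii).}
Let $\Omega(t)$ be moved by a field $\bw\in C([0,T];W^{1,\infty}(\R^d)^d)$. Fix $x_0$ and put $r(t)=\min\{|y-x_0|:y\notin\Omega(t)\}$. This function is Lipschitz. If $y$ attains the minimum at time $t$, the trajectory $y(s)$ through $(t,y)$ stays outside the domain. Hence $r(s)\le|y(s)-x_0|$, with equality at $s=t$. It follows that
\begin{equation}\label{eq:depth}
|r'(t)|\le\max_{|y-x_0|=r(t)}|\bw(t,y)|\qquad\text{for a.e.\ $t$ with }r(t)>0 .
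\end{equation}
For $p>d$ and $r\le1$, Morrey's inequality in $B(x_0,r)\subset\Omega(t)$ bounds the right-hand side by $Cr^{-d/p}\|\bw\|_{W^{1,p}(\Omega(t))}$. Since $N$ is a norm, $\min\{1,r\}^{1+d/p}$ changes by at most $CL(\bw;\Omega_0)$ along the motion. Taking the supremum over $x_0\notin\Omega_0$ and over $x_0\notin\Omega_1$ gives the stated inequality.

Finally fix $x_1\in\Omega_0$. The construction of Lemma \ref{lem:needle}, without the length bound, gives shapes $\Omega^n\not\ni x_1$ with $|\Omega^n\triangle\Omega_0|\to0$. By \eqref{eq:growth} we have $\DD(\Omega_0,\Omega^n)\to0$, while the inequality just proved keeps $\Dist(\Omega_0,\Omega^n)$ away from zero. \qed

\section{The flow and its unfitted discretization}

In this section we use the $H^1$ metric, so $\Dist=\HK$ with $\kappa=1/d$. For a scalar function $\xi$, write $F_\xi=|\nabla\xi|^2+d\,\xi^2$. Since $\dv(\xi\bw)=\nabla\xi\cdot\bw+\xi\I:\nabla\bw$, we have
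\begin{equation}\label{eq:CS}
|\dv(\xi\bw)|\le F_\xi^{1/2}\big(|\bw|^2+|\nabla\bw|^2\big)^{1/2}.
\end{equation}
On an unbroken piece of the domain, this inequality cannot be saturated.

\begin{Lemma}\label{lem:strict}
Let $U$ be open and connected, and let $0\ne\xi\in H^1(U)$. The functional $\bw\mapsto\int_U\dv(\xi\bw)\dd x$ on $H^1(U)^d$ has norm strictly less than $(\int_UF_\xi\dd x)^{1/2}$.
\end{Lemma}

\begin{proof}
The norm is that of the $L^2$ projection of $(\nabla\xi,\xi\I)$ onto the closed subspace of pairs $(\bw,\nabla\bw)$. Equality would give a field with $\bw=\nabla\xi$ and $\nabla\bw=\xi\I$. Then, for $i\ne j$,
\[
\partial_j\xi=\partial_j\partial_iw_i=\partial_i\partial_jw_i=0 .
\]
Hence $\bw=0$, and so $\xi=0$, a contradiction.
\end{proof}

\subsection{The speed of a moving domain}

\begin{Theorem}\label{thm:speed}
Let $\Omega\in\Sh$, let $\bw$ be a motion with $\bw(0)\not\equiv0$ in $\Omega$, and put $\Omega(t)=\phi_t(\Omega)$. Let $\xi$ solve
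\[
-\Delta\xi+d\,\xi=0\quad\text{in }\Omega,\qquad\partial_{\bn}\xi=\bw(0)\cdot\bn\quad\text{on }\partial\Omega .
\]
Then
\[
\lim_{t\downarrow0}\frac{\Dist(\Omega,\Omega(t))}{t}=m:=\Big(\int_\Omega F_\xi\dd x\Big)^{1/2}<\|\bw(0)\|_{H^1(\Omega)} .
\]
\end{Theorem}

The speed $m$ is an $H^{-1/2}(\partial\Omega)$ norm of the normal velocity. The least $H^1$ norm of a field with that normal velocity is an $H^{1/2}(\partial\Omega)$ norm. Thus a whole derivative is lost in passing from the metric to its distance.

\begin{proof}
Let $\bz\in C_c^\infty(\Omega)^d$. For small $t$, the motions $\bw$ and $\bw+\bz$ produce the same domains. By Theorem \ref{thm:main} and \eqref{eq:lower}, the upper limit of the quotient is at most
\[
\Big(\int_\Omega|\bw(0)+\bz|^2+\tfrac1d|\dv(\bw(0)+\bz)|^2\dd x\Big)^{1/2}.
\]
The field $\nabla\xi-\bw(0)$ has zero normal trace, so it is a limit of such $\bz$ in $H(\dv;\Omega)$. As $\Delta\xi=d\,\xi$, the upper limit is at most $m$. This settles the case $\xi=0$, and we now assume $m>0$.

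Integration by parts gives
\[
m^2=\int_{\partial\Omega}\xi\,\bw(0)\cdot\bn\dd s=\int_\Omega\dv(\xi\bw(0))\dd x,
\]
so Lemma \ref{lem:strict} yields $m<\|\bw(0)\|_{H^1(\Omega)}$. Extend $\xi$ to a function in $C_c^\infty(\R^d)$. Take a motion from $\Omega$ to $\Omega(t)$ of length at most $\Dist(\Omega,\Omega(t))+t^2$. All its intermediate shapes are within $O(t)$ of $\Omega$ in the distance $\HK$. By (H1), the integral of $F_\xi$ over them is $m^2+o(1)$, uniformly. Now \eqref{eq:Reynolds} and \eqref{eq:CS} give
\[
t\,m^2+o(t)=\int_{\Omega(t)}\xi\dd x-\int_\Omega\xi\dd x\le(m+o(1))\big(\Dist(\Omega,\Omega(t))+t^2\big).
\]
Thus the lower limit is at least $m$.
\end{proof}

Recall from \cite{AGS} the local slope
\[
|\partial J|(\Omega)=\limsup_{\Dist(\Omega',\Omega)\to0}\frac{(J(\Omega)-J(\Omega'))^+}{\Dist(\Omega,\Omega')} .
\]
A curve of maximal slope with metric speed $m(t)$ must satisfy $-\frac{\mathrm d}{\mathrm dt}J\ge\frac12m^2+\frac12|\partial J|^2$ for a.e.\ $t$.

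\begin{Corollary}\label{cor:flow}
For the $H^1$ metric the following statements hold.
\begin{enumerate}
\item[(a)] No motion of positive length attains the distance between its initial and final shapes.
\item[(b)] Along a smooth solution of the $H^1$ shape gradient flow, $|\partial J|(\Omega(t))>\|\bw(t)\|_{H^1(\Omega(t))}$ at every $t<T$ at which the right-hand side is positive. A nonstationary smooth solution is not a curve of maximal slope.
\item[(c)] Let $j=\frac12|\nabla u|^2$, with $f$ in \eqref{eq:state} bounded and continuous on $\R^d$. For all $\Omega\in\Sh$ and $\tau>0$,
\[
\inf_{\Omega'\in\Sh}\Big\{J(\Omega')+\frac1{2\tau}\Dist(\Omega,\Omega')^2\Big\}=0 .
\]
The infimum is not attained unless $f$ is constant in $\Omega$.
\end{enumerate}
\end{Corollary}

\begin{proof}
(a) Choose a time $t<T$ at which the velocity does not vanish identically in the domain. By Theorem \ref{thm:speed}, a short piece of the motion starting at $t$ can be replaced by a strictly shorter one.

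(b) Write $W=\|\bw(t)\|_{H^1(\Omega(t))}>0$. By \eqref{eq:energy} and Theorem \ref{thm:speed}, we have $m<W$ and $|\partial J|\ge W^2/m>W$, with infinite slope if $m=0$. Hence $\frac12m^2+\frac12|\partial J|^2>W^2=-\frac{\mathrm d}{\mathrm dt}J$. For a nonstationary solution this holds on an interval of times.

(c) Choose a packing $P\subset\Omega$ with $|\Omega\setminus P|\le\eps$, such that $f$ oscillates by at most $\eps$ on each ball. Let $\varphi\in C_c^\infty(\R^d)$ equal, on each ball, the value of $f$ at its centre. Take shapes $\Omega^n\to P$ in measure. The state on $\Omega^n$ minimizes $\int_{\Omega^n}|\nabla u|^2+|u-f|^2$. Therefore
\[
\limsup_n2J(\Omega^n)\le\int_P|\nabla\varphi|^2+|\varphi-f|^2\dd x\le\eps^2|\Omega|,\qquad
\limsup_n\Dist(\Omega,\Omega^n)\le C_0\eps^{1/2}.
\]
So the infimum is zero. A minimizer must be $\Omega$ itself, with $J(\Omega)=0$. Then $u$ is constant and $f=u$ in $\Omega$.
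\end{proof}

\subsection{The unfitted finite element distance}
Let $d=2$ and $k\ge1$, and cover $\R^2$ by a uniform mesh of squares of side $h$. A \emph{discrete motion} $\bw_h$ is a continuous, compactly supported field on $[0,T]\times\R^2$ that is piecewise $Q_k$ in space. Let $\Omega_h(t)$ be the image of $\Omega_0$ under its flow. The stabilized form of \cite{GMZ} assigns to it the length
\[
L_h(\bw_h)=\int_0^T\Big(\|\bw_h\|_{H^1(\Omega_h(t))}^2+\mathscr J_h\Big)^{1/2}\dd t,\qquad
\mathscr J_h=\alpha\sum_{e}\sum_{l=1}^kh^{2l-1}\int_e\big|[\![\partial_{\bn}^l\bw_h]\!]\big|^2\dd s .
\]
Here $\alpha\ge0$ is fixed, and the ghost penalty $\mathscr J_h$ runs over the interior edges of the active mesh that belong to cut cells at time $t$. Any other measurable choice of edges would do. Since a discrete motion need not reach a given target exactly, we penalize the mismatch:
\[
\Dist_h(\Omega_0,\Omega_1)=\inf_{\bw_h}\Big\{L_h(\bw_h)+2\,|\Omega_h(T)\triangle\Omega_1|^{1/2}\Big\}.
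\]

\begin{Theorem}\label{thm:fem}
Let $d=2$, $k\ge1$ and $\Omega_0,\Omega_1\in\Sh$. Then $\Dist_h(\Omega_0,\Omega_1)\to\HK(\Omega_0,\Omega_1)$ as $h\to0$. If $\Omega_0\ne\Omega_1$ and $d_H(\overline\Omega_0,\overline\Omega_1)<\pi/\sqrt2$, there is $c_0=c_0(k,\Omega_0,\Omega_1)>0$ such that, for all small $h$,
\[
\Dist_h(\Omega_0,\Omega_1)\ge\HK(\Omega_0,\Omega_1)+c_0|\ln h|^{-1/2}.
\]
\end{Theorem}

The hypothesis holds, for instance, for the initial ellipse and the optimal disc in the first experiment of \cite{GMZ}. We need a version of the discrete Sobolev inequality \cite{BPS} that does not depend on how the mesh is cut.

\begin{Lemma}\label{lem:sob}
Let $\Sigma$ be a circular sector with apex $y$, radius $R\le1$ and angle $2\pi/3$. For $h\le R/2$, every continuous piecewise $Q_k$ field satisfies
\[
|\bw_h(y)|\le C_2|\ln h|^{1/2}\|\bw_h\|_{H^1(\Sigma)},\qquad C_2=C_2(k,R).
\]
\end{Lemma}

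\begin{proof}
For a unit direction $\bm e$ of the sector, put $q(r)=\frac{\mathrm d}{\mathrm dr}\bw_h(y+r\bm e)$. The interval $(0,h)$ splits into at most three intervals $(r_1,r_2)$ on which $q$ is a polynomial of degree less than $2k$. On each of them, equivalence of norms and scaling give
\[
\Big(\int_{r_1}^{r_2}|q|\dd r\Big)^2\le C(k)\int_{r_1}^{r_2}|q|^2(r-r_1)\dd r .
\]
On $(h,R)$ we use the Cauchy--Schwarz inequality with weight $r$. For $\sigma\in[R/2,R]$ we obtain
\[
|\bw_h(y)|^2\le2|\bw_h(y+\sigma\bm e)|^2+C|\ln h|\int_0^R|q|^2\,r\dd r .
\]
Integrate over $\sigma$ and $\bm e$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fem}]
Write $H=\HK(\Omega_0,\Omega_1)$.

\smallskip\noindent\textbf{Convergence.}
By Lemma \ref{lem:lower}, the length of each piece of a discrete motion bounds the $\HK$ distance between its endpoints, and $\HK(E,F)\le\sqrt2\,|E\triangle F|^{1/2}$. Hence $\Dist_h\ge H$.

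Conversely, let a motion $\bw$ carry $\Omega_0$ to $\Omega_1$, and let $\bw_h$ be its Lagrange interpolant. Then $\bw_h\to\bw$ in $C([0,T];W^{1,\infty})$. The jumps of order $l$ are $O(h^{k+1-l})$ and occur on $O(h^{-2})$ edges, so $\mathscr J_h=O(h^{2k})$. By Gronwall's inequality the inverse flows converge uniformly. Thus $\Omega_h(t)\to\phi_t(\Omega_0)$ in measure for every $t$, and $\limsup_h\Dist_h\le L(\bw;\Omega_0)$. Theorem \ref{thm:main} gives the convergence.

\smallskip\noindent\textbf{An optimal potential.}
From now on assume the additional hypotheses, so that $H>0$. We construct Lipschitz maximizers in (H2) by the standard argument (cf.\ \cite{LMS2}). The Hausdorff condition gives $\nu>0$ such that
\[
\int_{\Omega_0}c(x,y)\dd x\ge\nu\quad(y\in\overline\Omega_1),\qquad\int_{\Omega_1}c(x,y)\dd y\ge\nu\quad(x\in\overline\Omega_0).
\]
Since $a=b=1$ is admissible, we may restrict to pairs with $\int_{\Omega_0}a+\int_{\Omega_1}b\le M:=|\Omega_0|+|\Omega_1|$. Integrating the constraint shows that $a\ge\nu/M$ on $\overline\Omega_0$ and $b\ge\nu/M$ on $\overline\Omega_1$. Replace $a$ by
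\begin{equation}\label{eq:ctrans}
a(x)=\max_{y\in\overline\Omega_1}c(x,y)/b(y),
\end{equation}
and then replace $b$ in the same way. This preserves admissibility, does not decrease the objective, and gives uniformly bounded, uniformly Lipschitz pairs. By the Arzel\`a--Ascoli theorem there is an optimal pair.

Define $a$ on all of $\R^2$ by \eqref{eq:ctrans}, and put $\xi=1-a$. This function is bounded and Lipschitz. As $4\kappa=2$, (H2) gives
\begin{equation}\label{eq:subgrad}
\HK(\rho,\Omega_1)^2\ge H^2+2\int\xi\,(\rho-\chi_{\Omega_0})\dd x
\end{equation}
for every nonnegative $\rho\in L^1$ with bounded support.

For $\bv,g$ in $C_c^\infty(\R^2)$, let $\rho_t$ solve \eqref{eq:CE} with $\rho_0=\chi_{\Omega_0}$. The triangle inequality gives
\[
\HK(\rho_t,\Omega_1)\le H+t\Big(\int_{\Omega_0}|\bv|^2+\tfrac12g^2\dd x\Big)^{1/2}+o(t).
\]
Comparing with \eqref{eq:subgrad} to first order in $t$, we get
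\[
\int_{\Omega_0}\nabla\xi\cdot\bv+\xi g\dd x\le H\Big(\int_{\Omega_0}|\bv|^2+\tfrac12g^2\dd x\Big)^{1/2}.
\]
Since $\bv$ and $g$ are arbitrary, $\int_{\Omega_0}F_\xi\dd x\le H^2$.

\smallskip\noindent\textbf{Loss of speed on an unbroken disc.}
Choose a disc $U=B(x_0,R)$ with $R\le1$ and $B(x_0,2R)\subset\Omega_0$. If $\xi\not\equiv0$ in $\Omega_0$, choose it so that $\xi\not\equiv0$ in $U$. Let $\Lambda$ be the norm of the functional in Lemma \ref{lem:strict}. Then
\[
\Lambda^2+\int_{\Omega_0\setminus U}F_\xi\dd x<H^2 .
\]
This follows from that lemma, unless $\xi\equiv0$ in $\Omega_0$, in which case the left-hand side is zero.

By (H1), $\HK(E,\Omega_0)\to0$ implies $|E\setminus\Omega_0|\to0$, and $F_\xi$ is bounded. Hence there are $\theta\in(0,1)$ and $s_*>0$ with the following property. For every bounded open set $E\supset U$ with $\HK(E,\Omega_0)\le s_*$, and every $\bw\in H^1(E)^2$,
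\begin{equation}\label{eq:loss}
\Big|\int_E\dv(\xi\bw)\dd x\Big|\le\Big(\Lambda^2+\int_{E\setminus U}F_\xi\dd x\Big)^{1/2}\|\bw\|_{H^1(E)}\le\theta H\|\bw\|_{H^1(E)} .
\end{equation}

\smallskip\noindent\textbf{Conclusion.}
Put $s_h=R/(C_2|\ln h|^{1/2})$, and let $h\le R/2$ be so small that $s_h\le s_*$. Take any discrete motion, and let $s(t)$ be its length up to time $t$. Let $r(t)$ be the distance from $x_0$ to the complement of $\Omega_h(t)$, so that $r(0)\ge2R$.

While $r(t)\ge R$, each boundary point of $B(x_0,r(t))$ is the apex of a sector as in Lemma \ref{lem:sob} that lies in this disc. By \eqref{eq:depth}, $|r'|\le C_2|\ln h|^{1/2}s'$. Therefore $U\subset\Omega_h(t)$ as long as $s(t)\le s_h$. For such $t$ we also have $\HK(\Omega_h(t),\Omega_0)\le s_*$. Now \eqref{eq:Reynolds}, \eqref{eq:subgrad} and \eqref{eq:loss} give
\[
\HK(\Omega_h(t),\Omega_1)^2\ge H^2-2\theta H\,s(t).
\]

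If $s(T)\ge s_h$, choose $t$ with $s(t)=s_h$. The remaining length and the penalty add up to at least $\HK(\Omega_h(t),\Omega_1)$. The total cost is thus at least
\[
s_h+(H^2-2\theta Hs_h)^{1/2}=H+(1-\theta)s_h+O(s_h^2).
\]
If $s(T)<s_h$, the penalty alone is at least $\sqrt2\,\HK(\Omega_h(T),\Omega_1)\ge\sqrt2\,(H-s_h)$. In both cases the cost is at least $H+\frac12(1-\theta)s_h$ for small $h$.
\end{proof}

\section{Conclusion}

On each isotopy class of bounded connected smooth domains in $\R^d$, $d\ge2$, the metric of the $H^1$ shape gradient flow induces the Hellinger--Kantorovich distance. Its completion consists of all integrable densities between zero and one. Among the $W^{1,p}$ metrics with $1<p<\infty$, the reduction to the transport problem \eqref{eq:D} holds exactly for $p\le d$. For $p=2$, one derivative of the velocity does not restore shortest paths, and the flow is not a gradient flow in the metric sense for its own distance.

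Cut finite elements approximate the smooth flow with order $h^k$ \cite{GMZ}. Under the hypotheses of Theorem \ref{thm:fem}, they approximate the distance no faster than $|\ln h|^{-1/2}$, because a finite element velocity needs at least that much length to pierce the domain. We have not proved a matching upper bound for this error. Our arguments also do not cover disconnected shapes, motions confined to a hold-all domain, or metrics that charge the velocity outside the shape.

\end{document}
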